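# A Restarted PRP-CG Type Derivative-Free Algorithm with Optimal Deterministic Complexity for Large-Scale Nonlinear Symmetric Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $G(x)=0$ be a system with symmetric Jacobian, and let $g=\frac12\|G\|^2$. Sabi'u et al. proved that their modified Polak–Ribière–Polyak (PRP) method satisfies $\liminf\|\nabla g(x_k)\|=0$. We add an acceptance test and a restart procedure to their method. If the Jacobian is bounded on a level set and Lipschitz in a uniform neighbourhood of it, the new algorithm satisfies $\nabla g(x_k)\to0$ and reaches $\|\nabla g\|\le\varepsilon$ in $O(\varepsilon^{-2})$ evaluations of $G$, independently of the dimension. We also prove a matching lower bound. Let $B$ bound the Jacobian on the level set, let $M$ be its global Lipschitz constant, and let $R$ bound the initial residual. For $B^2\ge MR$, sufficiently small $\varepsilon$ and unrestricted dimension, the deterministic evaluation complexity of this task is $\Theta(BM^{1/2}R^{5/2}\varepsilon^{-2})$.

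**Keywords:** symmetric systems; approximate gradient; global convergence; evaluation complexity; lower bound

**MSC:** 90C30; 65H10; 90C60

## 1. Introduction

We study the system

$$G(x)=0,\qquad x\in\mathbb R^n,\tag{1}$$

where $G:\mathbb R^n\to\mathbb R^n$ is of class $C^1$ and has a symmetric Jacobian $J(x)$. The merit function $g=\frac12\|G\|^2$ has gradient $\nabla g=JG$. Li and Fukushima [1] noticed that one difference of values of $G$ therefore approximates $\nabla g$. This led to the derivative-free conjugate gradient (CG) methods of Li and Wang [2] and of Zhou and Shen [3,4]. In [4], linear convergence is obtained under additional conditions.

Write $G_k=G(x_k)$, and let $p_k$ be the approximate gradient at $x_k$. The modified PRP (MPRP) method of Sabi'u, Muangchoo, Shah, Abubakar and Jolaoso [5] is

$$x_{k+1}=x_k+t_kh_k,\qquad h_{k+1}=-p_{k+1}+\beta_kh_k,\qquad \beta_k=\frac{p_{k+1}^Ty_k-\eta_k\,p_{k+1}^Th_k}{\|p_k\|^2},\tag{2}$$

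where $y_k=p_{k+1}-p_k$. Two choices of $\eta_k$ are given in [5], the first being $h_k^Ty_k/\|h_k\|^2$. The step size is reduced until

$$g(x_k+t_kh_k)-g(x_k)\le-\zeta_1\|t_kG_k\|^2-\zeta_2\|t_kh_k\|^2+\phi_kg(x_k),\tag{3}$$

with $\{\phi_k\}$ positive and summable. Theorem 1 of [5] states that $\liminf\|\nabla g(x_k)\|=0$ when a level set is bounded and $J$ is Lipschitz near it. It gives no bound on the work needed to reach an *$\varepsilon$-stationary point*, that is, a point with $\|\nabla g\|\le\varepsilon$.

Such bounds are known for general least squares. Let $B$, $M$ and $R$ bound the norm of $J$, its Lipschitz constant and $\|G_0\|$, and put $\kappa=1+B^2/(MR)$. Marumo, Okuno and Takeda [6] need $O\big(MR^3\varepsilon^{-2}(1+\sqrt\kappa\log\kappa)\big)$ evaluations and exact Jacobian–vector products. Yudin and Gasnikov [7] prove a lower bound of order $\varepsilon^{-2}$ for Gauss–Newton-type methods. They use a single equation $h(x)=0$, where $h$ is a chain function in the style of Carmon et al. [8].

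That lower bound does not cover (1). The natural symmetrization $G=\nabla(y\,h(x))$ makes the Lipschitz constant of $J$ depend on third derivatives of $h$, which do not stay bounded as $\varepsilon\to0$. Symmetry can also be a real advantage, because it means that $G=\nabla f$ for some $f$ with Lipschitz Hessian. If $f$ is bounded below and the smoothness bounds are global, then $\|G\|\le\varepsilon$ can be reached in $O(\varepsilon^{-7/4})$ evaluations [9], an exponent shown to be sharp in [10]. It is therefore natural to ask for the best possible rate under the assumptions of [5].

We answer this question for deterministic methods in high dimension. Theorem 1 shows that a restarted version of (2) satisfies $\sum_k\|\nabla g(x_k)\|^2<\infty$ and obeys an explicit $O(\varepsilon^{-2})$ evaluation bound. The level set may be unbounded, provided that $J$ is bounded on it and uniformly Lipschitz near it. Theorem 2 is a lower bound for symmetric systems that satisfy the assumptions of [5]. For globally Lipschitz $J$, $B^2\ge MR$ and small $\varepsilon$, the two bounds agree up to an absolute factor (Corollary 1). In this range, our algorithm removes both the logarithm and the use of derivatives from the bound of [6]. The upper bound concerns the restarted method; we claim no rate for the unchanged method of [5].

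Section 2 describes the algorithm and Section 3 proves its convergence. Section 4 contains the lower bound, and Section 5 concludes.

## 2. Restarted PRP CG-Type Algorithm

We use a normalized form of the Li–Fukushima difference:

$$\hat J_\delta(x;v)=\frac{\|v\|}{\delta}\Big(G\big(x+\delta v/\|v\|\big)-G(x)\Big),\qquad \hat J_\delta(x;0)=0.$$

The algorithm keeps one adaptive parameter $\sigma>0$. Each trial at iteration $k$ has an integer length $N\ge1$, and we set

$$b=\sqrt{\sigma N},\qquad \lambda=\frac\sigma N=\frac{b^2}{N^2},\qquad \delta=\frac{\phi_k\|G_k\|}{bN^3}.\tag{4}$$

### 2.1. The Acceptance Test

For a trial point $x^+$, let

$$p^+=\hat J_\delta(x^+;G(x^+)),\qquad \Theta=(1+\phi_k)g(x_k)-g(x^+).$$

The point is *accepted* if

$$\Theta\ge\min\Big\{\frac{N\|p^+\|^2}{60\sigma},\ \frac{g(x_0)}{N^2}\Big\}.\tag{5}$$

The first term asks for a decrease proportional to the cost of the trial.

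### 2.2. The Restart Cycle

For $N\ge2$, start from $z_0=0$ and $d_{-1}=0$, and compute

$$d_j=-\hat J_\delta\big(x_k;\,G_k+\hat J_\delta(x_k;z_j)\big)+d_{j-1},\qquad z_{j+1}=z_j+b^{-2}d_j,\qquad j=0,\dots,N-2.\tag{6}$$

The trial point is $x^+=x_k+s$, where $s=\frac1N\sum_{j=0}^{N-1}z_j$. Including the test, this takes at most $2N$ evaluations and $O(n)$ memory.

Restarts were used to obtain complexity bounds for nonlinear CG in [11]. The cycle is an averaged heavy-ball iteration with unit momentum, as in [12], applied to the Gauss–Newton model.

**Algorithm 1: Restarted MPRP Algorithm**

- **step 0** Choose $x_0$, numbers $\lambda_0,\delta_0,\zeta_1,\zeta_2>0$ and $a\in(0,1)$, an integer $\ell\ge1$, and $\phi_k>0$ with $\phi:=\sum_k\phi_k\le1$. Set $\sigma=2\lambda_0$, $p_0=\hat J_{\delta_0}(x_0;G_0)$, $h_0=-p_0$ and $k=0$.
- **step 1** If $G_k=0$, stop.
- **step 2** Let $t_k$ be the first of $1,a,\dots,a^{\ell-1}$ that satisfies (3), or $a^{\ell-1}$ if none does. If $x^+=x_k+t_kh_k$ is accepted with $N=1$, go to step 5.
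- **step 3** Run the cycle for $N=2,4,8,\dots$ while $N\le\sigma/\lambda_0$. At the first accepted point, go to step 5.
- **step 4** Double $\sigma$ and return to step 3.
- **step 5** Set $x_{k+1}=x^+$, $p_{k+1}=p^+$, $N_k=N$ and $\Theta_k=\Theta$. If $N_k=1$ and $\beta_k$ is defined, compute $h_{k+1}$ by (2). Otherwise set $h_{k+1}=-p_{k+1}$. Increase $k$ by one and return to step 1.

The analysis uses no property of $\eta_k$, so it covers both choices in [5].

## 3. Global Convergence

Fix $R\ge\|G_0\|>0$ and let

$$\Psi=\{x: g(x)\le e^\phi g(x_0)\}.$$

On $\Psi$ we have $\|G\|\le2R$.

**Lemma 1.** *Every iterate, and every trial point with $\Theta\ge0$, lies in $\Psi$. Moreover, $\sum_k\Theta_k\le e\,g(x_0)$.*

**Proof.** By (5), $\Theta_k\ge0$. Hence $g(x_k)\le g(x_0)\prod_{i<k}(1+\phi_i)$, and a trial point with $\Theta\ge0$ obeys the same bound with one more factor. Telescoping gives

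$$\sum_k\Theta_k\le g(x_0)+\sum_k\phi_kg(x_k)\le g(x_0)\prod_k(1+\phi_k)\le e^\phi g(x_0).\qquad\square$$

**Assumption 1.**

(i) *$\|J(x)\|\le B$ for all $x\in\Psi$.*

(ii) *There are $M>0$ and $\rho\in(0,\infty]$ such that $\|J(z)-J(x)\|\le M\|z-x\|$ whenever $x\in\Psi$ and $\|z-x\|\le\rho$.*

In [5], $\Psi$ is compact and $J$ is Lipschitz on a neighbourhood of it, which implies Assumption 1. From (ii),

$$\|\hat J_\delta(x;v)-J(x)v\|\le\tfrac12M\delta\|v\|\qquad(x\in\Psi,\ \delta\le\rho).\tag{7}$$

Define

$$\Lambda=\max\{\lambda_0,\ 200MR,\ 4R^2/\rho^2\},\qquad\bar\sigma=4\Lambda+3B\sqrt\Lambda,\qquad\bar N=\bar\sigma/\lambda_0\ge4.\tag{8}$$

In the next two lemmas, $J=J(x_k)$. The last inequality of Lemma 2 is of the kind used by Lottes [13] for Chebyshev smoothers.

**Lemma 2.** *Let $N\ge2$ and $\|J\|\le b$. Let $\bar s$ be the output of the cycle when the differences are replaced by exact products with $J$. Put $\bar r=G_k+J\bar s$ and $\Delta=g(x_k)-\frac12\|\bar r\|^2$. Then*

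$$\Delta\ge0,\qquad\|\bar s\|^2\le\frac{2\Delta}{3\lambda},\qquad\|J\bar r\|^2\le27\lambda\Delta.$$

**Proof.** The exact residuals $r_j=G_k+Jz_j$ satisfy $r_{j+1}=(2I-b^{-2}J^2)r_j-r_{j-1}$, with $r_{-1}=r_0=G_k$. On $\ker J$, the vector $\bar s$ vanishes and $\bar r$ equals $G_k$.

For an eigenvalue $\alpha\ne0$, write $\alpha^2=4b^2\sin^2(\theta/2)$ with $\theta\in(0,\pi/3]$. On its eigenspace, $r_j$ equals $G_k$ multiplied by $\cos((j+\frac12)\theta)/\cos(\theta/2)$. Thus $\bar r$ and $\bar s$ equal $G_k$ multiplied by $P$ and $(P-1)/\alpha$, where

$$P=\frac{\sin N\theta}{N\sin\theta}=\frac1N\sum_{j=0}^{N-1}\cos\big((N-1-2j)\theta\big).$$

In particular $|P|\le1$. The inequality $1-\cos i\theta\le i^2(1-\cos\theta)$, valid for integers $i$, gives $1-P\le\alpha^2/(6\lambda)$. If $P<0$, then $\theta>\pi/N$ and $N\sin\theta\ge2$. So $P\ge-\frac12$ in all cases, whence $1-P\le2(1-P^2)$ and

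$$\frac{(1-P)^2}{\alpha^2}\le\frac{1-P^2}{3\lambda}.\tag{9}$$

For $P\ne0$, use the identity $N^2\csc^2N\theta=\sum_{j=0}^{N-1}\csc^2(\theta+j\pi/N)$. Two of these angles lie within $\pi/N$ of $\pi\mathbb Z$, and at least one of them has $j\ne0$. Hence $P^{-2}\ge1+N^2\pi^{-2}\sin^2\theta$. Since $\sin^2\theta\ge3\alpha^2/(4b^2)$, we obtain

$$\alpha^2P^2\le\tfrac43\pi^2\lambda(1-P^2),\tag{10}$$

which also holds for $P=0$. Multiply (9) and (10) by the squared components of $G_k$ and sum over the eigenspaces. $\square$

**Lemma 3.** *Let Assumption 1 hold. A cycle with $b\ge B$ and $\lambda\ge\Lambda$ produces an accepted point.*

**Proof.** Put $u=\|G_k\|\le2R$. By (4) and (8), $\delta\le\rho$, and the relative error in (7) satisfies

$$\tau:=\tfrac12M\delta\le\frac{\phi_kb}{200N^5}.$$

*Difference errors.* With $z_{-1}=0$, recursion (6) reads

$$z_{j+1}=2z_j-z_{j-1}-b^{-2}\big(J(G_k+Jz_j)+e_j\big),\qquad\|e_j\|\le\tau(u+3b\|z_j\|).$$

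In terms of the Chebyshev polynomials $U_i$ of the second kind,

$$z_j=-b^{-2}\sum_{i<j}U_{j-1-i}\Big(I-\frac{J^2}{2b^2}\Big)(JG_k+e_i).$$

As $|U_i|\le i+1$ on $[-1,1]$, the norms of these matrices sum to at most $N^2/2$. If $\|e_i\|\le bu$ for all $i<j$, then $\|z_j\|\le N^2u/b$, and so $\|e_j\|\le4N^2\tau u\le bu$. By induction this holds for all $j$. Comparing with the exact cycle gives

$$\omega:=b\|s-\bar s\|\le\frac{2N^4\tau u}{b}\le\frac{\phi_ku}{100N}.$$

*Decrease.* Let $\Gamma=\Delta+\frac12\phi_ku^2$. Then $\Gamma\le u^2$ and $\phi_ku\le\sqrt{2\Gamma}$. Lemma 2 yields

$$\|s\|\le\|\bar s\|+\omega/b\le\sqrt{\Gamma/\lambda}\le\rho.$$

The vector $v=G(x^+)-\bar r$ therefore satisfies

$$\|v\|\le\omega+\tfrac12M\|s\|^2\le\omega+\frac{\Gamma}{400R}\le\frac{\Gamma}{50u}\le\frac u{50}.\tag{11}$$

Since $\|\bar r\|\le u$, it follows that $\Theta\ge\Gamma-\|v\|(u+\frac12\|v\|)\ge\Gamma/2$. Hence $x^+\in\Psi$ and $\|G(x^+)\|\le\min\{2u,2R\}$.

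*The test.* If $\Gamma>R^2/N^2$, then $\Theta\ge g(x_0)/N^2$ and (5) holds. Otherwise, write

$$\nabla g(x^+)=J\bar r+Jv+(J(x^+)-J)G(x^+).$$

By (7), (11), Lemma 2 and $b=N\sqrt\lambda$,

$$\|p^+\|\le\sqrt{27\lambda\Gamma}+b\omega+\frac{b\Gamma}{400R}+2MR\|s\|+2\tau u.$$

Each of the last four terms is at most $0.02\sqrt{\lambda\Gamma}$. Thus $\|p^+\|^2\le30\lambda\Gamma\le60\sigma\Theta/N$, and (5) holds again. $\square$

**Theorem 1.** *Let Assumption 1 hold. Then Algorithm 1 is well defined, and it either stops at a solution of (1) or satisfies*

$$\sum_k\|\nabla g(x_k)\|^2<\infty,\qquad\text{so that}\qquad\lim_{k\to\infty}\|\nabla g(x_k)\|=0.$$

*For every $\varepsilon>0$, it generates an $\varepsilon$-stationary iterate within*

$$(\ell+5)\Big(\frac{170\,\bar\sigma R^2}{\varepsilon^2}+4\bar N^3\Big)\tag{12}$$

*evaluations of $G$, where $\bar\sigma$ and $\bar N$ are given by (8).*

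**Proof.** Suppose that $\sigma\ge\max\{2\Lambda,B\sqrt{2\Lambda}\}$, and let $N$ be the largest power of two not exceeding $\sigma/\Lambda$. Then $2\le N\le\sigma/\lambda_0$, $\lambda\ge\Lambda$ and $b^2\ge\sigma^2/(2\Lambda)\ge B^2$. By Lemma 3, step 3 succeeds. Hence every iteration ends, and $\sigma\le\bar\sigma$ and $N_k\le\bar N$ throughout.

Let $\mathcal E$ be the set of $k$ with $\phi_k>1/\bar N$ or $\Theta_k\ge g(x_0)/\bar N^2$. By Lemma 1,

$$|\mathcal E|\le\bar N+e\bar N^2\le3\bar N^2.$$

For $k\notin\mathcal E$, the test (5) gives $N_k\|p_{k+1}\|^2\le60\bar\sigma\Theta_k$. Since $\phi_k\le\lambda_0/\bar\sigma$, the increment used for $p_{k+1}$ satisfies

$$\delta\le\frac{2R\phi_k}{\sqrt{\lambda_0N_k}}\le2R\sqrt{\frac{\phi_k}{\bar\sigma N_k}}\le\rho.$$

So (7) gives $N_k\|p_{k+1}-\nabla g(x_{k+1})\|^2\le N_k(MR\delta)^2\le\bar\sigma R^2\phi_k$. Summing and using Lemma 1,

$$\sum_{k\notin\mathcal E}N_k\|\nabla g(x_{k+1})\|^2\le(60e+2)\bar\sigma R^2\le170\,\bar\sigma R^2.\tag{13}$$

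As $\mathcal E$ is finite, the first assertion follows.

Step 0 costs two evaluations. A failed pass through step 3 costs at most $4\sigma/\lambda_0$ and doubles $\sigma$, so all failed passes together cost at most $8\bar N$. Apart from these, iteration $k$ costs at most $\ell+1+4N_k\le(\ell+5)N_k$. By (13), the sum of the $N_k$ up to the first $\varepsilon$-stationary iterate is at most $170\bar\sigma R^2\varepsilon^{-2}+3\bar N^3+\bar N$. Adding these costs gives (12). $\square$

The algorithm does not use $B$, $M$, $\rho$ or $\varepsilon$. If $\rho=\infty$, every choice $\lambda_0\le MR$ gives $\bar\sigma=O(MR+B\sqrt{MR})$. A smaller $\lambda_0$ affects only the term of (12) that does not depend on $\varepsilon$.

## 4. Optimality of the Rate

Let $\mathcal F(B,M,R)$ be the class of symmetric systems, of any dimension and with $x_0=0$, such that:

- $\|G(0)\|\le R$;
- $J$ is $M$-Lipschitz on the whole space;
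- the set $\{g\le e\,g(0)\}$ is bounded, and $\|J\|\le B$ on it.

These systems satisfy the assumptions of [5] (with $\phi\le1$), and Assumption 1 with $\rho=\infty$.

We follow the zero-chain and resisting-oracle method [8,14]. As in [15], quadratic chains are inserted between nonconvex links. The new ingredient is a chain that works like a binary counter, so that at most two links of each size are active at any point. This lets us realize it, scale by scale as in Whitney's extension method [16], as a partial derivative of a function with uniformly Lipschitz Hessian. Auxiliary notation in this section is independent of Sections 2 and 3.

### 4.1. The Tree Function

Fix three $C^\infty$ functions on $\mathbb R$:

- $\chi$ is nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$;
- $\psi$ vanishes on $(-\infty,0]$, with $0\le\psi'\le1$, $\psi'=1$ on $[1,6]$ and $\psi'=0$ on $[7,\infty)$;
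- $\vartheta(t)=t$ for $|t|\le1$, and $\vartheta(t)=0$ for $|t|\ge2$.

Let $m,K\ge1$ be integers, $T=2^m$ and $r_j=2^{j/2}$. Take the complete binary tree with $T$ leaves on level $0$ and its root on level $m$. The left and right children of a node $I$ are $I0$ and $I1$.

An internal node $I$ on level $j$ carries one variable $x_I$, and we set $a_I=b_I=x_I/r_j$. A leaf $I$ carries a block $\xi\in\mathbb R^{3K}$, and we set

$$a_I=K^{-1/2}\sum_{i\le K}\xi_i,\qquad b_I=K^{-1/2}\sum_{i>2K}\xi_i.$$

Let $x$ collect all these variables, and let $x^{(j)}$ be its part on level $j$. On level $j$, the linear forms $a_I$ and $b_I$ have norm $1/r_j$.

Define the gates $S_I=\chi(b_I-1)$ and $O_I=\chi(b_I-2)$. Let $\bar W_0=7$ and $\bar W_j=2\bar W_{j-1}+7r_j$, so that $\bar W_j\le24r_j^2$. For a leaf, put $W_I=u_I=\psi(a_I+2)$. For an internal node on level $j$, put

$$u_I=r_j\psi(a_I+2O_{I1})+2\bar W_{j-1}S_I,\qquad W_I=u_I+(1-S_I)(W_{I0}+O_{I0}W_{I1}).$$

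Thus $S_I$ replaces the subtree below $I$ by a constant, and $O_{I0}$ switches on the right sibling of $I0$.

Regard all $a_I,b_I$ as independent variables for a moment. By induction, $0\le W_I\le\bar W_j$ and $W_I$ is nondecreasing in each variable. Indeed, $2\bar W_{j-1}S+(1-S)Z$ is nondecreasing in both $S\in[0,1]$ and $Z\in[0,2\bar W_{j-1}]$.

Let $W=W_{\rm root}$. Expanding the recursion gives $W=\sum_{j=0}^mV_j$, where

$$V_j=\sum_{I\text{ on level }j}A_Iu_I,\qquad A_{\rm root}=1,\quad A_{I0}=A_I(1-S_I),\quad A_{I1}=A_I(1-S_I)O_{I0}.$$

With one more variable $y\in\mathbb R$, define

$$F(x,y)=\sum_{j=0}^mr_j\,\vartheta(y/r_j)\,V_j(x).$$

Then $F=yW(x)$ for $|y|\le1$. Below, subscripts $x,y$ on $F$ and $f$ denote derivatives.

**Lemma 4.** *There is a constant $C\ge1$, independent of $m$ and $K$, such that at every point*

$$|F_y|\le CT,\qquad\|F_{xy}\|\le C\sqrt T,\qquad\|\nabla^3F\|\le C,\tag{14}$$

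$$\|F_x\|\le C\sqrt T|y|,\qquad\|F_{xx}\|\le C|y|,\qquad|F_{yy}|\le C|y|,\tag{15}$$

$$\langle x,\nabla W\rangle\le CT,\qquad\|\nabla_{x^{(0)}}W\|\le C.\tag{16}$$

**Proof.** In this proof, $C$ may grow from line to line. Fix $x$. On each level, at most one node has $A_I(1-S_I)\ne0$. This follows by induction from the root, because $1-S_{I0}\ne0$ requires $b_{I0}<2$, whereas $O_{I0}\ne0$ requires $b_{I0}>2$. Hence at most two nodes per level have $A_I\ne0$.

If $A_I(x)=0$, then one of its factors vanishes at $x$ together with all its derivatives. So at most two terms contribute to any derivative of $V_j$ at $x$.

For $I$ on level $j$, the weight $A_I$ has at most two gate factors on each level $i\ge j$, all with values in $[0,1]$. The function $u_I/r_j^2$ and its derivatives of order at most three in $a_I,b_I,b_{I1}$ are bounded by an absolute constant. The product rule therefore gives, for $0\le k\le3$,

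$$|\nabla^kV_j(x)[v_1,\dots,v_k]|\le Cr_j^{2-k}\prod_{p=1}^k\nu_j(v_p),\qquad\nu_j(v)=\sum_{i\ge\max\{j-1,0\}}\frac{r_j}{r_i}\|v^{(i)}\|.\tag{17}$$

The ratios $r_j/r_i$ decay geometrically, so Young's convolution inequality gives $\sum_j\nu_j(v)^2\le C\|v\|^2$.

Differentiate the $j$th term of $F$ $k$ times in $x$ and $l$ times in $y$. By (17), the result is bounded by

$$Cr_j^{3-k-l}\,|\vartheta^{(l)}(y/r_j)|\prod_{p=1}^k\nu_j(v_p).$$

Geometric summation gives the first two bounds in (14). Now let $k+l=3$. If $k\ge2$, the sum over $j$ is bounded by the Cauchy–Schwarz inequality. If $l\ge2$, only indices with $r_j<|y|<2r_j$ contribute, and there are at most two. This proves (14).

Since $F_x$, $F_{xx}$ and $F_{yy}$ vanish at $y=0$, integration in $y$ gives (15).

Each partial derivative of a factor of $A_Iu_I/r_j^2$ vanishes unless the corresponding variable lies in $[-2,7]$. So the derivative of each factor in the direction $x$ is bounded by an absolute constant. There are at most $2(m-j)+3$ factors, whence

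$$\langle x,\nabla W\rangle\le C\sum_j2^j\big(2(m-j)+3\big)\le CT.$$

Finally, only $V_0$ and $V_1$ depend on $x^{(0)}$, so (17) gives the last bound. $\square$

### 4.2. The Symmetric System

Fix $C$ as in Lemma 4. Let $Ex$ list the differences $\xi_{i+1}-\xi_i$, $1\le i<3K$, of all leaf blocks. Let $\Pi$ be the orthogonal projector onto the range of $E^T$. It subtracts the mean from each leaf block and sets the internal variables to zero.

The matrix $E$ has full row rank and $\|E\|\le2$. Its least singular value is $2\sin(\pi/(6K))\ge1/(2K)$. With $\gamma=10CK\sqrt T$, this gives

$$\gamma\|Ev\|\ge5C\sqrt T\,\|\Pi v\|.\tag{18}$$

Introduce a vector $w$ with one entry for each row of $E$, and set

$$q(x)=\frac1{24}\sum_{j=0}^m\frac{\|x^{(j)}\|^2}{r_j},\qquad f(x,w,y)=y\big(2CT+q(x)\big)+C^2y^3-F(x,y)+\gamma\langle w,Ex\rangle.$$

Our system is $G=\nabla f=(Y,\ \gamma Ex,\ \Phi)$, where

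$$Y=y\nabla q-F_x+\gamma E^Tw,\qquad\Phi=2CT+q+3C^2y^2-F_y\ge CT+q+3C^2y^2.\tag{19}$$

Since $\|\nabla q\|^2\le q$, Lemma 4 gives

$$\|f_{xy}\|\le2C\sqrt\Phi,\quad\|y\nabla q-F_x\|\le2C|y|\sqrt\Phi,\quad\|f_{xx}\|\le2C|y|,\quad5C^2|y|\le|f_{yy}|\le7C^2|y|.\tag{20}$$

**Lemma 5.** *There is an absolute constant $C'\ge1$ such that $G\in\mathcal F(C'K\sqrt T,\,C',\,C'T)$ and $\gamma\le C'K\sqrt T$.*

**Proof.** The Jacobian $\nabla^2f$ is symmetric, and $\nabla^3f$ is bounded by an absolute constant by (14). Also $\|G(0)\|=2CT-W(0)\le2CT$.

On the level set, $\Phi\le4CT$, so (19) gives $q\le3CT$ and $y^2\le T$. Thus $x$ and $y$ are bounded. So is $w$, because $Y$ is bounded and $E^T$ is injective. The bound on $J$ follows from (20) and $\|\gamma E\|\le2\gamma$. $\square$

**Lemma 6.** *If $b_{\rm root}<3$, then $\|\nabla g(x,w,y)\|>T/50$.*

**Proof.** Put $c_0=1/50$ and suppose that $\|\nabla g\|\le c_0T$. We have

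$$\nabla_wg=\gamma EY,\qquad\partial_yg=\Phi f_{yy}+\langle f_{xy},Y\rangle,\qquad\nabla_xg=\Phi f_{xy}+f_{xx}Y+\gamma^2E^TEx.$$

*The variable $y$ is small.* By (18), $\|\Pi Y\|\le c_0\sqrt T\le c_0\sqrt\Phi$. The term $\gamma E^Tw$ does not contribute to $Y-\Pi Y$, so (20) gives $\|Y\|\le(c_0+2C|y|)\sqrt\Phi$. Therefore

$$c_0\Phi\ge|\partial_yg|\ge\Phi\big(5C^2|y|-2C(c_0+2C|y|)\big),$$

and $C|y|\le3c_0$. In particular, $f_{xy}=\nabla q-\nabla W$ and $\|f_{xx}Y\|\le42c_0^2\sqrt\Phi\le c_0\Phi$. The formula for $\nabla_xg$ now yields

$$\big\|\nabla q-\nabla W+\gamma^2\Phi^{-1}E^TEx\big\|\le2c_0.\tag{21}$$

*The leaf blocks are nearly constant.* Take the inner product of the vector in (21) with $x$. Using (16) and $\|x\|^2\le24\sqrt T\,q$, we get

$$2q\le CT+2c_0\|x\|\le CT+q+24c_0^2\sqrt T.$$

So $q\le2CT$. Since $F_y=W\ge0$, also $\Phi\le5CT$.

Next take the inner product with $\Pi x$. We have $\langle\nabla q,\Pi x\rangle=\|\Pi x\|^2/12\ge0$, so (16) and (18) give $5C\|\Pi x\|^2\le(C+2c_0)\|\Pi x\|$. Hence $\|\Pi x\|\le\frac12$.

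*Some node has a large derivative.* By (21),

$$\langle\nabla W-\nabla q,v\rangle\le\|v\|/25\qquad\text{for all }v\in\ker E.\tag{22}$$

We walk down from the root through nodes with $A_I=1$ and $b_I<3$. Stop if $I$ is a leaf or $b_I\ge1$. Otherwise $S_I=0$, and we move to $I0$ if $b_{I0}<3$. If not, then $O_{I0}=1$, and we move to $I1$ if $b_{I1}<3$. If this also fails, then $O_{I1}=1$ and we stop. Let $I$ be the final node.

CASE I: $I$ is internal. Then either $1\le a_I<3$, or $a_I<1$ and $O_{I1}=1$. By the monotonicity of $W$,

$$\frac{\partial(W-q)}{\partial x_I}\ge\psi'(a_I+2O_{I1})-\frac{a_I}{12}.$$

If $a_I\ge-1$, the argument of $\psi'$ lies in $[1,5]$, and the right side is at least $3/4$. If $a_I<-1$, it is at least $1/12$. Both contradict (22).

CASE II: $I$ is a leaf. Let $v\in\ker E$ have entries $K^{-1/2}$ on the block of $I$ and zero elsewhere. Then $\|v\|=\sqrt3$ and $a_I(v)=b_I(v)=1$. Put $z=\langle x,v\rangle/3$. As $\|\Pi x\|\le\frac12$, both $a_I$ and $b_I$ are within $\frac12$ of $z$, so $z<\frac72$. By monotonicity,

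$$\langle\nabla W-\nabla q,v\rangle\ge\psi'(a_I+2)-z/4.$$

If $z\ge-\frac12$, then $a_I+2\in[1,6]$, and the right side is at least $1/8$. If $z<-\frac12$, it is again at least $1/8$. Since $1/8>\sqrt3/25$, this contradicts (22). $\square$

### 4.3. The Lower Bound

List the nodes in post-order: left subtree, right subtree, then the node itself. Split the variables into consecutive *stages* along this list.

An internal node is one stage. A leaf, with $w_i$ multiplying $\xi_{i+1}-\xi_i$, gives $K+2$ stages. These are $\{\xi_i,w_i:i\le K\}$, then each pair $\{\xi_i,w_i\}$ for $K<i\le2K$, and finally the remaining variables of the leaf. Add $y$ to the very first stage.

There are $L\ge TK$ stages, and the root is the last. Let $H_t$ be the coordinate subspace of the first $t$ stages, with $H_0=\{0\}$.

**Lemma 7.** *Let $1\le t\le L$ and $z,v\in H_{t-1}$. Then $G(z)\in H_t$ and $J(z)v\in H_t$.*

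**Proof.** Take a variable in a stage after $t$. Its stage and the adjacent stages vanish at $z$. Hence $yq$ and $\gamma\langle w,Ex\rangle$ have zero derivative in this variable. It can enter $F$ only through some $b_I$ or $a_I$.

If it enters $b_I$, then $b_I=0$, and the gates are constant near this value. If it enters $a_I$, then $a_I=0$ and the node $I'$ preceding $I$ has $b_{I'}=0$. For internal $I$ we have $I'=I1$, so $\psi'(a_I+2O_{I1})=\psi'(0)=0$. For a leaf $I$, the gate $O_{I'}=0$ is a factor of $A_I$. In all cases the derivative of $F$ vanishes.

Thus $G(H_{t-1})\subset H_t$. Differentiating along $H_{t-1}$ gives the second claim. $\square$

We allow methods more information than Algorithm 1 uses. At call $t$, a deterministic method chooses a point $X_t$ and a vector $v_t$ from the previous answers. It receives both $G(X_t)$ and $J(X_t)v_t$. An output point counts as one more call.

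**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $B,M,R>0$, $\mu=\min\{B,\sqrt{MR}\}$ and $0<\varepsilon\le c\mu R$. For every deterministic method, there is a system in $\mathcal F(B,M,R)$, of dimension $O(B\mu R^2\varepsilon^{-2})$, such that*

$$\|\nabla g(X_t)\|>\varepsilon\qquad\text{for all}\quad t\le\Big\lceil\frac{c\,B\mu R^2}{\varepsilon^2}\Big\rceil.$$

**Proof.** If $B^2<MR$, replace $M$ by $B^2/R$. This shrinks the class and leaves $\mu$ unchanged. So we may assume $\mu=\sqrt{MR}\le B$.

Take $c=(100C'^2)^{-2}$ and $K=\lfloor B/\mu\rfloor$. Let $T$ be the largest power of two with $T\le\big(\mu R/(50C'^2\varepsilon)\big)^2$. Then $T\ge2$ and $L\ge TK\ge cB\mu R^2\varepsilon^{-2}$.

Let $d=O(TK)$ be the dimension of the system $G$ of Section 4.2, and let $n=d+2L$. For an $n\times d$ matrix $U$ with orthonormal columns, put

$$G_U(X)=UG(U^TX)+\gamma(X-UU^TX).$$

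This is an orthogonal sum of $G$ and a multiple of the identity. It therefore lies in the class of Lemma 5, and its merit function satisfies $\|\nabla g_U(X)\|\ge\|\nabla g(U^TX)\|$.

The hard system is

$$X\mapsto\alpha\,G_U(X/\varrho),\qquad\alpha=\frac R{C'T},\qquad\varrho^2=\frac R{MT}.$$

Its initial residual is at most $R$. Its Jacobian has Lipschitz constant at most $\alpha C'/\varrho^2=M$, and on the level set it has norm at most $\alpha C'K\sqrt T/\varrho=K\mu\le B$. So the system belongs to $\mathcal F(B,M,R)$.

We choose $U$ during the run. After the method announces $(X_t,v_t)$, $t\le L$, we fix the columns of stage $t$. We take them orthonormal, and orthogonal to all earlier columns and to $X_1,v_1,\dots,X_t,v_t$. This is possible because $n=d+2L$.

All later columns will also be orthogonal to $X_t$ and $v_t$, so $U^TX_t$ and $U^Tv_t$ lie in $H_{t-1}$. By Lemma 7, the answer to call $t$ depends only on the columns already fixed. All answers are thus consistent with the final $U$.

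The root variable of $U^TX_t$ is zero for every $t\le L$. By Lemma 6, the merit function of the hard system has gradient norm greater than

$$\frac{\alpha^2}{\varrho}\cdot\frac T{50}=\frac{\mu R}{50C'^2\sqrt T}\ge\varepsilon$$

at each of these points. $\square$

**Corollary 1.** *Let $B^2\ge MR$ and $0<\varepsilon\le cMR^2/B$. The least number of evaluations in which a deterministic method can generate an $\varepsilon$-stationary point for every system in $\mathcal F(B,M,R)$ is*

$$\Theta\big(BM^{1/2}R^{5/2}\varepsilon^{-2}\big),$$

*with absolute constants. Algorithm 1 with $\lambda_0=MR$ and fixed $\ell$ attains this order.*

**Proof.** Since $MR^2/B\le R\sqrt{MR}$, Theorem 2 gives the lower bound. In (8) we have $\Lambda=200MR$, $\bar\sigma\le850B\sqrt{MR}$ and $\bar N\le850B/\sqrt{MR}$. The condition on $\varepsilon$ implies

$$\big(B/\sqrt{MR}\big)^3\le B\sqrt{MR}\,R^2\varepsilon^{-2},$$

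so (12) gives the upper bound. $\square$

## 5. Conclusions

With an acceptance test and a restart cycle, the MPRP method has square-summable merit gradients under assumptions weaker than those of [5]. On $\mathcal F(B,M,R)$, its exponent $\varepsilon^{-2}$ is optimal among deterministic methods for all fixed $B,M,R$. Under the conditions of Corollary 1, its dependence on $B$, $M$ and $R$ is optimal as well, even against methods that use exact Jacobian–vector products.

As in [5], the results concern stationarity of the merit function. The hard systems have no zeros, and their dimension grows as $\varepsilon\to0$. We have not treated randomized methods, fixed dimension, or the sharp dependence on the constants when $B^2\ll MR$, and we make no claim about numerical performance.
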